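# One Network for All Sizes: Tight Bounds for Graph Convolutional Networks in Constrained Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Gao, Jasin and Wang (2025) show that a graph convolutional network (GCN) can reproduce the optimal assortments of any finite set of unfoldable mixed logit instances. They obtain a guarantee for all sizes only with one customer type and no constraints. We treat any fixed number $K$ of types and $M$ of linear constraints. For bounded prices and utilities, we construct one seven-layer GCN in their family whose index policy is $(1-\varepsilon)$-optimal for every number of products, outside a set of arbitrarily small measure. The benchmark has a limited assortment size, and its real-valued constraints are tightened by $\varepsilon$. The width is $O(\varepsilon^{-(K/2+M)})$. If nodes pool their largest messages instead of summing them, the exceptional set has measure zero, and we prove that the exponent $K/2+M$ is optimal for all $K\ge2$ and $M\ge0$. For capacity and precedence constraints, the size limit can be removed at the cost of a factor $O(1/\varepsilon)$ in width.

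## 1. Introduction

A seller who faces several customer segments must decide which products to display, subject to capacity and business rules. Under the mixed multinomial logit (MMNL) model, two segments already make this decision NP-hard (Rusmevichientong et al. 2014). Li et al. (2025) propose to train a GCN on small instances and use its output as a product index on large ones. In their experiments, training on 20 products gives good assortments for 2,000.

Their theory explains part of this observation. Their Theorem 1 gives, for any finite set of *unfoldable* instances (those whose nodes are all distinguished by the Weisfeiler–Lehman test), a GCN that approximates the optimal assortments on that set. The network depends on the set, and nothing is asserted outside it. Their Theorem 2 and Corollary 1 cover all sizes, but only for the unconstrained single-type problem, where sorting by price is optimal. They conjecture that small and large instances share a learnable pattern in general. This raises three questions:

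1. *Can one network be near-optimal on constrained MMNL instances with any number $N$ of products?*
2. *How large must such a network be?*
3. *When does success on small instances imply success on large ones?*

For the first question, we identify a pattern that replaces the price order. Rank products by price minus a multiple of the squared distance from their utility vector to an anchor point. With $O(\varepsilon^{-K/2})$ fixed anchors, the top few products in each group of similar constraint coefficients contain a near-optimal assortment. A seven-layer GCN can find these products and choose among them (Theorem 1).

For the second question, we construct instances with $\Omega(\varepsilon^{-(K/2+M)})$ pairs of products in which only a matched pair is near-optimal. They show that the exponent is exact for networks that pool order statistics, whatever their depth. A corresponding bound holds for every pooling rule run in finite precision (Theorem 2).

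For the third question, we show that any network that pools order statistics, and that fails on a large instance, also fails on a sub-instance of bounded size (Proposition 1).

After the literature review, Section 2 states the model and Section 3 describes the networks and the pattern. Section 4 gives the results and Section 5 concludes. Proofs are in the appendix.

### 1.1 Literature Review

**Assortment optimization.** Talluri and van Ryzin (2004) prove the optimality of the price order for one type without constraints. Désir et al. (2022) give approximation schemes for a fixed number of types under a capacity constraint, by dynamic programming over all products. Our concern is a network whose depth and width are independent of $N$.

**GCN for optimization.** Chen et al. (2023, 2025) prove representation theorems for mixed-integer programs of a fixed size. Guarantees across sizes are known for shortest paths (Nerem et al. 2025), Lipschitz targets (Wittig et al. 2026), and certain local tasks with random features (Nerem et al. 2026). Qian et al. (2026) give approximation guarantees for facility location. These results do not cover the choice of an MMNL assortment. We borrow power-sum encodings from Zaheer et al. (2017) and the use of communication complexity from Loukas (2020). Proposition 1 adapts the critical-set principle of Qi et al. (2017), which also underlies our adversary argument and a width bound of Dai et al. (2026).

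**Coresets.** Selecting points with a grid of spacing $\sqrt\varepsilon$ goes back to Dudley (1974) and is standard for $\varepsilon$-kernels (Agarwal et al. 2005). Agarwal et al. (2008) keep several layers of such points. Our contributions are the exchange argument that makes this idea work for MMNL revenue, its realization by a GCN, and the matching hard instances.

## 2. Model

An instance consists of type proportions $\alpha_k$, prices $r_j$, attractions $v_{kj}$, and constraints $\sum_{j\in S}A_{ij}\le b_i$, for $k\in[K]$, $j\in[N]$ and $i\in[M]$. An assortment $S\subseteq[N]$ earns

$$
\mathcal R(S)=\sum_{k}\alpha_k\sum_{j\in S}r_j\psi_{kj}(S),\qquad \psi_{kj}(S)=\frac{v_{kj}}{1+\sum_{l\in S}v_{kl}} .
$$

Write $u_j=(\log v_{kj})_{k\in[K]}$, and let $\|\cdot\|$ be the Euclidean norm. We fix $K,M,\Delta,U$ and consider all instances, with $N$ arbitrary, such that

$$
r_j\in[1,\Delta],\qquad u_j\in[-U,U]^K,\qquad |A_{ij}|\le1,\qquad b_i\ge0. \tag{1}
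$$

The base simulations of Li et al. satisfy (1) with $\Delta=2$ and $U=6$. "Almost every" refers to Lebesgue measure on the parameters, for each $N$. A *sub-instance* is obtained by deleting products.

Fix $\varepsilon\in(0,1)$. Call row $i$ *coarse* if any two unequal entries of it differ by at least $\varepsilon$. Cardinality and precedence rows are coarse. Put $\varepsilon_i=0$ for coarse rows and $\varepsilon_i=\varepsilon$ for the others. For a size limit $C$, our benchmark is

$$
\mathcal R_{\varepsilon,C}=\max\Big\{\mathcal R(S):\ |S|\le C,\ \ \sum_{j\in S}(A_{ij}+\varepsilon_i)\le b_i\ \ \forall i\Big\}.
$$

## 3. GCN-Based Policies

### 3.1 Networks and the Inference Policy

We use the graph of Li et al. Customer, product and constraint nodes carry $\alpha_k$, $r_j$ and $b_i$. Product $j$ is joined to every customer and constraint node by edges carrying $v_{kj}$ and $A_{ij}$.

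In each layer, a node sends along each edge a continuous function of its state and the edge feature. Its new state is a continuous function of its old state and the sum of its incoming messages. These functions depend only on the layer and the kinds of node involved. A final continuous map gives product $j$ a score $s_j$, and $p_j=1/(1+e^{-s_j})$. We call such a network a *sum-GCN*. This is exactly their family $\mathcal F^\sigma_{\rm GCN}$.

A *rank-GCN* differs only at customer and constraint nodes. There, each message coordinate is pooled by listing a prescribed number of its largest values, padded with zeros if necessary, as in Gao et al. (2018). The lists count toward the width.

The *bandwidth* $D$ is the total number of pooled values that customer and constraint nodes receive over all layers. A network of depth $L$ and width $d$ has $D\le(K+M)Ld$.

The *GI policy* of Li et al. returns the best feasible set among the threshold sets $\{j:p_j\ge\theta\}$, including the empty set.

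### 3.2 The Shortlist

Set $\Lambda=144\Delta$, $\kappa=\sqrt{\varepsilon/\Delta}/32$ and $q=2C$.

**Anchors.** Divide each side of $[-U-1,U+1]^K$ into $\lceil (U+1)\sqrt K/\kappa\rceil$ equal parts. The centers of the resulting cubes are the *anchors*, so every point of the box is within $\kappa$ of an anchor. Anchor $t$ defines the index

$$
g_t(j)=r_j-\Lambda\|u_j-t\|^2+\Gamma,\qquad \Gamma=1+\Lambda K(2U+1)^2 .
$$

The constant $\Gamma$ ensures $2\le g_t(j)\le\bar g:=\Delta+\Gamma$.

**Cells.** Let $\xi_{ij}=2A_{ij}/\varepsilon+r_j/\Delta$. The *cell* of product $j$ is $(\lfloor\xi_{ij}\rfloor)_{i\in[M]}$. There are at most $(7/\varepsilon)^M$ possible cells. Two products in one cell have coefficients that differ by less than $\varepsilon$ in every row, and hence agree in coarse rows.

**Channels.** A *channel* $h=(t,a)$ consists of an anchor and a cell. The number of channels is

$$
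H\le\big\lceil 32(U+1)\sqrt{K\Delta/\varepsilon}\,\big\rceil^{K}\,(7/\varepsilon)^M .
$$

Channel $(t,a)$ selects the $q$ products of cell $a$ with the largest $g_t$, or all of them if there are fewer. The *shortlist* $Q$ is the set of selected products. Let $\hat S$ be a best feasible subset of $Q$ with at most $C$ products.

## 4. Theoretical Foundation

### 4.1 Expressiveness

Some instances must be excluded, even among unfoldable ones. Take $K=1$, two products, and the constraint $|S|\le3/2$. Place the two pairs $(r_j,v_{1j})$ at opposite points of a small circle. A half-turn exchanges the products, so by continuity any GCN gives them equal scores at some angle. There the GI policy earns nothing. We therefore exclude ties.

**Definition 1 (regular instance).** An instance is *regular* if:

1. the $\alpha_k$ are distinct and the $b_i$ are distinct;
2. no assortment meets a constraint with equality, and no two assortments have equal revenue;
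3. no $\xi_{ij}$ is an integer, and for each anchor $t$ the numbers $g_t(j)$ are distinct.

It is *$\gamma$-regular* if, in addition, each $\xi_{ij}$ is at distance at least $\gamma$ from $\mathbb Z$, and $|g_t(j)-g_t(j')|\ge\gamma$ for all $t$ and all $j\ne j'$.

For every choice of attractions and coefficients, almost every $(\alpha,r,b)$ gives a regular instance. Indeed, the revenue difference of two assortments is a nonzero linear form in $r$, and the other conditions exclude finitely many hyperplanes. For integer rows, integer right-hand sides can be raised by distinct fractions without changing the problem.

**Theorem 1 (representation at all sizes).** *Fix $K\ge1$, $M\ge0$, $\Delta$, $U$, $C\ge1$ and $\varepsilon\in(0,1)$. The following networks exist, each with seven layers and width $O((K+M)CH)$.*

*(a) For any sequence $\gamma_N\in(0,1]$, a single sum-GCN such that $\{j:p_j>1/2\}=\hat S$ for every $N$ and every $\gamma_N$-regular instance with $N$ products.*

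*(b) A single rank-GCN such that $\{j:p_j>1/2\}=\hat S$ on every regular instance of every size.*

*On these instances the GI policy earns at least*
$$\mathcal R(\hat S)\ge(1-\varepsilon)\,\mathcal R_{\varepsilon,C}.$$
*If $N\le C$, then $\hat S$ is the exact optimum of the original problem.*

Every regular instance is $\gamma$-regular for small $\gamma$. Hence, given a distribution on regular instances for each $N$, the failure probabilities in (a) can be made smaller than any prescribed positive sequence, at no cost in depth or width.

The size limit can be dropped for capacity and precedence constraints.

**Corollary 1 (no size limit).** *Let $B=e^U$ and $C=M+\lceil B(1+(M+1)B)/\varepsilon\rceil$. On the instances covered by Theorem 1 in which at most $M$ products have a negative coefficient, the GI policy earns at least $(1-2\varepsilon)\mathcal R_{\varepsilon,\infty}$. If all rows are coarse, or $M=0$, then $\mathcal R_{\varepsilon,\infty}$ is the true optimal revenue.*

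**Remark 1 (finite samples).** The conclusion of Theorem 1 of Li et al. can be had at the same time. Let $s'_j$ be the scores of their network for a finite unfoldable set, and let $E$ be the set of prices occurring in that set. Run their network beside ours and output $\theta_js'_j+(1-\theta_j)s_j$, where $\theta_j=(1-\operatorname{dist}(r_j,E)/\gamma_N)_+$. This larger sum-GCN agrees with theirs on the sample. It agrees with ours whenever all prices are at distance at least $\gamma_N$ from $E$.

**Remark 2 (cost of tightening).** The optimal revenue over $|S|\le C$ lies in $[0,\Delta]$ and is monotone in each $b_i$. Tightening lowers $b_i$ by at most $C\varepsilon$. Suppose the $b_i$ of the non-coarse rows are drawn independently of each other and of the remaining data, with densities at most $\bar f$. Then tightening costs at most $M\bar f\Delta C\varepsilon$ in expectation, uniformly in $N$.

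### 4.2 Network Size

For fixed $K,M,\Delta,U,C$, the networks of Theorem 1 have bandwidth $O(\varepsilon^{-(K/2+M)})$. The next theorem gives the matching lower bound.

**Theorem 2 (optimal exponent).** *Let $K\ge2$, $M\ge0$, $\Delta\ge3$, $U\ge2$ and $C\ge3$. There are $c,\varepsilon_0>0$, depending only on $K$ and $M$, such that the following holds for $\varepsilon<\varepsilon_0$ and $n_\varepsilon=\varepsilon^{-(K/2+M)}$.*

*(a) If the GI policy of a rank-GCN earns at least $(1-\varepsilon)\mathcal R_{\varepsilon,C}$ on almost every instance with at most $n_\varepsilon$ products, then $D\ge c\,n_\varepsilon$. This holds even if its functions are discontinuous.*

*(b) Allow i.i.d. random node features and any pooling rule that reads messages one product at a time into a memory of $P$ bits per pooled value. If the GI policy earns at least $(1-\varepsilon)\mathcal R_{\varepsilon,C}$ with probability at least $2/3$ on each instance with at most $n_\varepsilon$ products, then $PD\ge c\,n_\varepsilon$.*

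Thus the least bandwidth of a rank-GCN that works almost everywhere at all sizes is

$$\Theta\big(\varepsilon^{-(K/2+M)}\big).$$

In particular, with two types and no constraints, no rank-GCN is exactly optimal almost everywhere at all sizes. This contrasts with the single-type result of Li et al. Appendix C.3 shows that, for $K,M\ge2$, rank-GCNs also cannot dispense with the tightening.

### 4.3 Size Generalization

Say that a network *succeeds* on an instance if some feasible threshold set with at most $C$ products earns at least $(1-\varepsilon)\mathcal R_{\varepsilon,C}$.

**Proposition 1 (from small to large).** *Take any rank-GCN of bandwidth $D$, and let $n_0=D+2C+1$. If it fails on an instance with $N\ge n_0$ products, then it fails on a sub-instance with $n_0$ products. Consequently, success almost everywhere at size $n_0$ implies success almost everywhere at every larger size.*

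The proposition holds however the weights were obtained. By Theorem 1(b), its hypothesis can be met with $n_0=O(\varepsilon^{-(K/2+M)})$.

## 5. Concluding Remarks

Within the class (1), small and large constrained MMNL instances share an explicit pattern, and one GCN of fixed depth and width can exploit it for every number of products. This establishes the representational part of the conjecture of Li et al. for fixed $K$ and $M$.

Several limitations remain. We do not show that training finds these networks. The final map enumerates subsets of the shortlist, which is expensive although independent of $N$. The functions of the sum-GCN become steeper as $N$ grows, and we do not claim that one finite perceptron realizes them for all $N$. Theorem 2 covers neither $K=1$ nor sums in unlimited precision. Without a size limit, the upper and lower bounds differ by a factor $O(1/\varepsilon)$.

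# Appendix

## A. Proof of Theorem 1

Two lemmas establish the quality of the shortlist. The networks are built afterwards.

### A.1 Revenue Change under Replacement

Fix an assortment $S$ and write $\psi_{kj}=\psi_{kj}(S)$. For $j\in S$, define

$$
R_k=\sum_{l\in S}r_l\psi_{kl},\qquad \phi_j=\sum_k\alpha_k\psi_{kj},\qquad w_j=\Big(\frac{\alpha_k\psi_{kj}(r_j-R_k)}{\phi_j}\Big)_{k\in[K]} .
$$

Since $|r_j-R_k|\le\Delta$, we have $\|w_j\|_1\le\Delta$. For any product $j'$, put

$$\ell_j(j')=r_{j'}-r_j+w_j\cdot(u_{j'}-u_j).$$

**Lemma 1.** *Let $S'$ arise by replacing the products $j\in J\subseteq S$ with distinct products $j'\notin S$, where $\|u_{j'}-u_j\|\le d\le1/8$. Then*

$$
\mathcal R(S')-\mathcal R(S)\ge\sum_{j\in J}\phi_j\Big(\ell_j(j')-\tfrac12|\ell_j(j')|-8\Delta d^2\Big).
$$

*Proof.* Put $\rho_j=r_{j'}-r_j$ and $\delta_j=u_{j'}-u_j$, both zero for $j\in S\setminus J$. Let $\psi_{k0}$ be the no-purchase probability, and let

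$$Z_k=\psi_{k0}+\sum_{j\in S}\psi_{kj}e^{\delta_{jk}}\in[e^{-d},e^d].$$

The new choice probabilities are $\psi_{kj}e^{\delta_{jk}}/Z_k$ and $\psi_{k0}/Z_k$. Using $\sum_{j\in S}\psi_{kj}(r_j-R_k)=\psi_{k0}R_k$, we obtain

$$
\mathcal R(S')-\mathcal R(S)=\sum_{j\in J}\sum_k\alpha_k\psi_{kj}\,\frac{e^{\delta_{jk}}\rho_j+(e^{\delta_{jk}}-1)(r_j-R_k)}{Z_k}.
$$

For $|x|\le d$ we have $|e^x/Z_k-1|\le e^{2d}-1\le4d$. The mean value theorem then gives $|(e^x-1)/Z_k-x|\le4d^2$. So the term for $j$ differs from $\phi_j\ell_j(j')$ by at most $\phi_j(4d|\rho_j|+4\Delta d^2)$. The claim follows from $|\rho_j|\le|\ell_j(j')|+\Delta d$ and $4d\le1/2$. ∎

### A.2 Quality of the Shortlist

**Lemma 2.** *Every instance satisfying (1) has $\mathcal R(\hat S)\ge(1-\varepsilon)\mathcal R_{\varepsilon,C}$.*

*Proof.* Let $S^*$ attain $\mathcal R_{\varepsilon,C}$. Let $\mathcal S$ be the family of assortments with the same number of products in each cell as $S^*$. In row $i$, the load of a member of $\mathcal S$ exceeds that of $S^*$ by at most $\varepsilon_i|S^*|$. Hence all members are feasible. Choose $S\in\mathcal S$ of largest revenue, so that $\mathcal R(S)\ge\mathcal R_{\varepsilon,C}$. Define $\phi_j,w_j,\ell_j$ from this $S$.

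**Step 1: Single swaps.** Let $j\in S$, let $j'\notin S$ lie in the same cell, and put $\delta=u_{j'}-u_j$. Swapping them cannot increase revenue. If $\|\delta\|\le1/8$, Lemma 1 therefore gives $\ell_j(j')\le16\Delta\|\delta\|^2$. If $\|\delta\|>1/8$, then $\ell_j(j')\le\Delta(1+\|\delta\|)\le72\Delta\|\delta\|^2$. In both cases,

$$\ell_j(j')\le\tfrac\Lambda2\|\delta\|^2. \tag{2}$$

**Step 2: Choosing replacements.** For each $j\in S\setminus Q$, the point $u_j+w_j/(2\Lambda)$ lies in the anchor box. Choose an anchor $t=u_j+w_j/(2\Lambda)+e$ with $\|e\|\le\kappa$. The channel formed by $t$ and the cell of $j$ did not select $j$. It therefore selected $2C$ products of index at least $g_t(j)$. Choose $j'$ among them, outside $S$ and different from all earlier choices. With $\delta=u_{j'}-u_j$,

$$0\le g_t(j')-g_t(j)=\ell_j(j')-\Lambda\|\delta\|^2+2\Lambda\,\delta\cdot e .$$

Hence

$$\ell_j(j')\ge\Lambda\|\delta\|^2-2\Lambda\kappa\|\delta\|\ge-\Lambda\kappa^2 .$$

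The first of these inequalities and (2) give $\|\delta\|\le4\kappa\le1/8$.

**Step 3: Replacing all at once.** The replacements produce $S'\in\mathcal S$ with $S'\subseteq Q$. Lemma 1 with $d=4\kappa$ gives

$$
\mathcal R(S)-\mathcal R(S')\le\big(\tfrac32\Lambda+128\Delta\big)\kappa^2\sum_{j\in S}\phi_j=\tfrac{344}{1024}\,\varepsilon\sum_{j\in S}\phi_j\le\varepsilon\,\mathcal R(S),
$$

because all prices are at least 1. Finally, $\mathcal R(\hat S)\ge\mathcal R(S')$. ∎

### A.3 Construction of the Networks

Product nodes keep everything they have received. Layers 2–7 form three *rounds* of two layers each. In a round, every product sends the same message to all customer nodes. These pool the messages and return the result, and each product divides the returned sum by $K$.

We use one device for continuity. Let $\omega\ge0$ be a continuous function of a state, and let $F$ be bounded and continuous on $\{\omega>0\}$. Then $\omega F$, extended by zero, is continuous. We call $\omega$ a *guard*.

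Our guards are equal at all products and positive on the instances in the theorem. Every message in a round is multiplied by the current guard. Both pooling rules commute with this multiplication, so products undo it by division. Each new guard is the previous one times a factor in $[0,1]$, and is thus continuous.

Decoded quantities are clipped to their valid ranges: (1) for product data, $[0,1]$ for $\eta$ and $\lambda$ below, and $[1,\infty)$ for $N$ and $e_\nu$. Clipping has no effect on the instances in the theorem. It makes every formula well defined, and every message bounded, wherever the guard is positive. We write $[x]_0^1=\min\{1,\max\{0,x\}\}$.

**Step 1: Product data (layer 1).** Product $j$ receives $\sum_k\alpha_k^\nu$ and $\sum_k\alpha_k^{\nu-1}v_{kj}$ for $\nu\in[K]$. It also receives the analogous sums of $b_i^\nu$ and $b_i^{\nu-1}A_{ij}$ for $\nu\in[M]$.

Newton's identities give the monic polynomials with roots $\alpha_k$ and $b_i$. The sorted real parts of the roots depend continuously on the coefficients, so the product knows $\alpha$ and $b$ in sorted order. Let $\omega_1$ be the minimum of 1 and all consecutive gaps in these two lists. Where $\omega_1>0$, solving two Vandermonde systems recovers

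$$z_j=\big(r_j,(v_{kj})_k,(A_{ij})_i\big),$$

with types and rows in an order common to all products. We regard $\xi_i$ and $g_t$ as functions of $z$.

**Step 2: Cells (layers 2–3).** In the sum-GCN, every product sends 1, learns $N$, and sets $\eta=\gamma_N$. Here $\gamma$ is extended continuously to $[1,\infty)$ with values in $(0,1]$. In the rank-GCN, one maximum of negated distances gives $\eta=\min_{i,j}\operatorname{dist}(\xi_{ij},\mathbb Z)$, with $\eta=1$ if $M=0$.

Put $\omega_2=\omega_1\eta$. On the products of the instance, the function

$$\iota_a(z)=\prod_{i}\Big[\min\{\xi_i(z)-a_i,\ a_i+1-\xi_i(z)\}/\eta\Big]_0^1$$

is the indicator of cell $a$.

**Step 3: Order statistics (layers 4–5).** For $h=(t,a)$ let $\hat g_h(z)=\iota_a(z)g_t(z)$. Let $G_{h,\nu}$ be the $\nu$th largest of the numbers $\hat g_h(z_j)$, padded with zeros.

The rank-GCN pools these values for $\nu\le q+1$. It sets $\tilde G=G$ and

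$$\lambda=\min\Big\{1,\ \min_{h,\ \nu\le q}\big(G_{h,\nu}-G_{h,\nu+1}+(1-G_{h,\nu})_+\big)\Big\}.$$

Each $G_{h,\nu}$ is zero or at least 2, and the nonzero values in a channel are distinct. Hence $\lambda>0$.

The sum-GCN sets $\lambda=\gamma_N$ and $\beta=4q\log(N+q)/\lambda$. It pools $\exp(\nu\beta(\hat g_h(z_j)-\bar g))$ for $\nu\in[q]$. Multiplying each sum by $e^{\nu\beta\bar g}$ and adding $q$ gives the power sums of the numbers $e^{\beta\hat g_h(z_j)}$ together with $q$ ones. Newton's identities give their elementary symmetric polynomials $e_0=1,e_1,\dots,e_q$. Comparing $e_\nu$ with its largest term yields

$$1\le e_\nu\, e^{-\beta(G_{h,1}+\dots+G_{h,\nu})}\le(N+q)^\nu .$$

Thus $\tilde G_{h,\nu}=\beta^{-1}\log(e_\nu/e_{\nu-1})$ is within $\lambda/4$ of $G_{h,\nu}$.

In both networks, put $\omega_3=\omega_2\lambda$. Call $\sigma=(h,\nu)$ with $\nu\le q$ a *slot*. Its *occupant* is the $\nu$th product selected by $h$, if there is one. Every other product of the cell has index at distance at least $\lambda$ from $G_\sigma$. Therefore

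$$\chi_\sigma(z)=\iota_a(z)\Big[\tfrac32-2|\hat g_h(z)-\tilde G_\sigma|/\lambda\Big]_0^1$$

equals 1 at the occupant and 0 at every other product.

**Step 4: Sharing the shortlist (layers 6–7).** For each slot, product $j$ sends the nonnegative vector $\chi_\sigma(z_j)\,(1,\,z_j+\mathbf 1)$. At most one of these vectors is nonzero. Their sum, or their coordinatewise maximum, reveals an occupancy flag $o_\sigma\in\{0,1\}$ and the data $z_\sigma$ of the occupant.

**Step 5: The score.** For each set $T$ of at most $C$ slots, let $\mathcal R(T)$ be the revenue formula evaluated on $(z_\sigma)_{\sigma\in T}$. Let $\mu_T$ be the minimum of $1/2$ and the numbers

$$
o_\sigma-\tfrac12\ \ (\sigma\in T),\qquad \tfrac12-\chi_\sigma(z_{\sigma'})\ \ (\sigma\ne\sigma'\in T),\qquad b_i-\sum_{\sigma\in T}A_{i\sigma}\ \ (i\in[M]).
$$

By regularity, $\mu_T>0$ if the slots of $T$ have distinct occupants that form a feasible assortment, and $\mu_T<0$ otherwise. Let $\pi_T=1/2$ if $j$ occupies a slot of $T$, and $\pi_T=-1/2$ otherwise. It is computed as $\max(\{0\}\cup\{\chi_\sigma(z_j):\sigma\in T\})-1/2$. Define

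$$
F_j=\max_T\ \min\Big\{\mu_T,\ \pi_T,\ \min_{T'}\max\{-\mu_{T'},\ \pi_{T'},\ \mathcal R(T)-\mathcal R(T')\}\Big\},\qquad s_j=\omega_3\tanh F_j .
$$

By regularity, $\hat S$ is unique. Let $\hat T$ consist of one slot for each of its products.

Suppose $j\in\hat S$. Then $\mu_{\hat T}$ and $\pi_{\hat T}$ are positive. Every $T'$ has $\mu_{T'}<0$, or $\pi_{T'}>0$, or revenue below $\mathcal R(\hat S)$. So $F_j>0$.

Suppose $j\notin\hat S$. Every $T$ has $\mu_T<0$, or $\pi_T<0$, or represents a feasible assortment other than $\hat S$. In the last case, $T'=\hat T$ makes all three inner terms negative. So $F_j<0$.

**Conclusion.** We have $\{j:p_j>1/2\}=\hat S$, so $\hat S$ is a candidate of the GI policy. Lemma 2 gives the revenue bound. If $N\le C$, then $Q=[N]$ and $\hat S$ is optimal. Each state holds $O((K+M)qH)$ numbers. ∎

## B. Proof of Corollary 1

It suffices to show $\mathcal R_{\varepsilon,C}\ge(1-\varepsilon)\mathcal R_{\varepsilon,\infty}$. Let $S$ attain $\mathcal R_{\varepsilon,\infty}$. Write $S=S_0\cup S_1$, where $S_0$ holds the products with a negative coefficient and $S_1$ holds the rest. Put $n=C-M$. If $|S_1|\le n$, there is nothing to prove.

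Otherwise, keep $S_0$ and a uniformly random $n$-subset of $S_1$. The result has at most $C$ products and satisfies the tightened constraints. Let $\theta=n/|S_1|$ and $V_k=\sum_{l\in S_1}v_{kl}$. Then

$$\theta V_k\ge n/B\ge(1+(M+1)B)/\varepsilon .$$

Condition on keeping $j\in S_1$ and apply Jensen's inequality to the denominator. The overall probability that type $k$ buys $j$ is then at least

$$
\frac{\theta v_{kj}}{1+(M+1)B+\theta V_k}\ge\frac{v_{kj}}{(1+\varepsilon)V_k}\ge(1-\varepsilon)\psi_{kj}(S).
$$

Purchase probabilities in $S_0$ do not decrease. Hence the expected revenue is at least $(1-\varepsilon)\mathcal R(S)$. ∎

## C. Proof of Theorem 2

### C.1 Hard Instances

**Lemma 3.** *Let $K\ge2$. There is $c_1\in(0,1/3]$, depending only on $K$ and $M$, such that the following holds for small $\varepsilon$ and $m=\lfloor c_1n_\varepsilon\rfloor$. There is a nonempty open set of instances satisfying (1) with $\Delta=3$ and $U=2$, with products $0,j_1,\dots,j_m,j'_1,\dots,j'_m$, in which:*

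1. *each matched triple $\{0,j_l,j'_l\}$ satisfies the tightened constraints;*
2. *every other feasible assortment earns less than $1-\varepsilon$ times the revenue of any matched triple.*

*Proof.* In this proof, $z=(r,v)$ denotes a price and an attraction vector. Write $\mathcal R(z_0,z,z')$ for the revenue of three products.

**Step 1: Three kinds of product.** First let $K=2$ and $\alpha=(1/2,1/2)$. Take

$$z_0=\big(2,(\tfrac95,\tfrac13)\big),\qquad z=\big(1,\,2\cdot(\tfrac25,\tfrac43)\big),\qquad z'=\big(1,\,3\cdot(\tfrac25,\tfrac43)\big).$$

Offering $z_0$ with $n$ copies of $z$ and $n'$ copies of $z'$ earns

$$1+\frac1{y+7}-\frac1{4(y+1)},\qquad y=2n+3n'.$$

This function increases strictly for $y<5$ and decreases strictly for $y>5$. Its maximum $25/24$ requires $n=n'=1$. Without $z_0$, the revenue is below 1. Thus, when only one copy of $z_0$ is available, one product of each kind beats every other composition by a fixed margin.

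Multiply all prices by $5/4$, so that the data are interior to (1). For $K>2$, split the second type into $K-1$ identical types.

Changing all proportions, prices and attractions by factors in $[e^{-\theta},e^\theta]$ changes every revenue by a factor in $[e^{-4\theta},e^{4\theta}]$. Hence a fixed margin persists when $\alpha$ and the individual products vary in small neighborhoods of these values, however many products of the second and third kinds there are.

**Step 2: A nondegenerate base point.** Consider the bordered matrix

$$
\mathsf B=\begin{pmatrix}0&\nabla_{z'}\mathcal R^{\top}\\ \nabla_z\mathcal R&\mathsf M\end{pmatrix},\qquad \mathsf M=\frac{\partial^2\mathcal R}{\partial z\,\partial z'} .
$$

Its determinant is a rational function of $(\alpha,z_0,z,z')$. We show that it is not identically zero.

Take positive $\alpha$ and write $\langle x,x'\rangle=\sum_k\alpha_kx_kx'_k$. Since $K\ge2$, there is $e\ne0$ with $\langle\mathbf 1,e\rangle=0$. Evaluate at $v_0=0$, $z=(1,\mathbf 1+e)$ and $z'=(1,\mathbf 1-e)$. Every denominator equals 3, and every type yields revenue $2/3$.

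A direction $(\rho,x)$ is orthogonal to $\nabla_z\mathcal R$ exactly when $\rho=-\langle\mathbf 1,x\rangle/3$. The same holds for $(\rho',x')$ and $\nabla_{z'}\mathcal R$. For two such directions, differentiation gives

$$
\begin{aligned}
(\rho,x)^\top\mathsf M(\rho',x')&=-\tfrac19\sum_k\alpha_k\Big[\big(\tfrac{x_k}3+v_k\rho\big)x'_k+\big(\tfrac{x'_k}3+v'_k\rho'\big)x_k\Big]\\
&=-\tfrac1{27}\Big\langle x,\ \ 2x'-\langle\mathbf 1+e,x'\rangle\mathbf 1-\langle\mathbf 1,x'\rangle(\mathbf 1-e)\Big\rangle .
\end{aligned}
$$

Suppose $(y_0,\rho',x')$ is in the kernel of $\mathsf B$. Then $(\rho',x')$ is orthogonal to $\nabla_{z'}\mathcal R$, and the expression above vanishes for all $x$. So the second argument of the last inner product is zero. Pairing it with $\mathbf 1$ gives $\langle e,x'\rangle=0$. Pairing it with $e$ then gives $\langle\mathbf 1,x'\rangle=0$. Hence $x'=0$, $\rho'=0$ and $y_0=0$.

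A nonzero rational function cannot vanish on an open set. We may therefore fix $(\alpha,z_0,z,z')$ inside the neighborhoods of Step 1 with $\det\mathsf B\ne0$. Write $z=(r,v)$ and $R_0=\mathcal R(z_0,z,z')$.

**Step 3: A family of partners.** At this point $\partial_r\mathcal R>0$, since it is a purchase probability. Let $g=-\nabla_v\mathcal R/\partial_r\mathcal R$, and define

$$
f(x)=r+g\cdot(x-v)-L\|x-v\|^2,\qquad \Psi(x,\tau,\zeta)=\mathcal R\big(z_0,\ (f(x)+\tau,\,x),\ \zeta\big).
$$

At $(v,0,z')$ we have $\Psi=R_0$ and $\nabla_x\Psi=0$. The Hessian in $x$ is a fixed matrix minus $2L\,\partial_r\mathcal R\cdot I$. Choose $L$ so that it is negative definite.

The Jacobian of $(\Psi,\nabla_x\Psi)$ in $\zeta$ is invertible there. To see this, let $y'$ be in its kernel. Then $y'\perp\nabla_{z'}\mathcal R$, and $\mathsf My'$ is orthogonal to all vectors $(g\cdot x,x)$. These vectors form the orthogonal complement of $\nabla_z\mathcal R$. So $\mathsf My'$ is a multiple of $\nabla_z\mathcal R$, and $\det\mathsf B\ne0$ forces $y'=0$.

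The implicit function theorem gives a smooth map $\zeta(x,\tau)$ near $(v,0)$, with $\zeta(v,0)=z'$, such that $\Psi=R_0$ and $\nabla_x\Psi=0$ at $(x,\tau,\zeta(x,\tau))$. Near the base point we have $\nabla_x^2\Psi\preceq-2c_2I$ and $\partial_\tau\Psi\ge c_2$ for some $c_2>0$. Consequently, for a small $\rho_0\in(0,1)$, all $x,x'\in v+[0,\rho_0]^K$ and all $0\le\tau\le\tau'\le\rho_0$,

$$
\Psi\big(x,\tau,\zeta(x',\tau')\big)\le R_0-c_2\|x-x'\|^2-c_2(\tau'-\tau). \tag{3}
$$

We also take $\rho_0$ small enough that all these products lie in the neighborhoods of Step 1.

**Step 4: Discretization.** Let $c_3=\max\{5,2R_0/c_2\}$. A *label* is a pair $(x,a)$, where $x$ lies on the grid of spacing $\sqrt{c_3\varepsilon}$ in $v+[0,\rho_0]^K$, and $a$ lies on the grid of spacing $c_3\varepsilon$ in $[0,\rho_0/M]^M$. If $M=0$, then $a$ is absent. For small $c_1$ there are at least $m$ labels, and we keep $m$ of them.

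For each label put $\tau=\sum_ia_i$ and create two *partners*:

- product $j_l$ has data $(f(x)+\tau,x)$ and constraint column $a$;
- product $j'_l$ has data $\zeta(x,\tau)$ and constraint column $-a$.

Product 0 has data $z_0$ and a zero column. Set every $b_i=4\varepsilon$.

A matched triple earns $R_0$ and has tightened load at most $3\varepsilon<b_i$. Next consider $\{0,j_l,j'_{l'}\}$ with labels $(x,a)\ne(x',a')$. If some $a_i>a'_i$, its load in row $i$ is at least $5\varepsilon>b_i$. Otherwise $a\le a'$, and (3) bounds its revenue by $R_0-c_2c_3\varepsilon\le(1-2\varepsilon)R_0$. By Step 1, all remaining assortments earn less than $(1-2\varepsilon)R_0$ once $\varepsilon$ is small.

Both properties thus follow from finitely many strict inequalities, which persist on an open set. ∎

### C.2 The Two Lower Bounds

By Lemma 3, if a sub-instance contains a matched triple, then a policy that meets the guarantee on it must return a matched triple.

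**Part (a).** Each sub-instance is a coordinate projection with at most $2m+1\le n_\varepsilon$ products. By Fubini's theorem, we can choose an instance from Lemma 3 such that the guarantee holds on all its sub-instances. Suppose $D\le m-2$.

We fix the pooled lists one entry at a time, in the order of the layers. A product's message depends only on its own data and on earlier states of customer and constraint nodes, which are already fixed. To fill an entry, take the product with the largest message among those neither deleted nor already in this list. *Mark* it, and delete its partner if it has one. A marked product is never deleted, because its partner can no longer be marked.

By induction on the layers, every sub-instance that contains all marked products and no deleted product produces exactly these lists. A product therefore has the same score in all such sub-instances that contain it.

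At most $D$ products are marked, so two pairs are untouched, say $(j_1,j'_1)$ and $(j_2,j'_2)$. Add $0,j_1,j'_1,j_2$ to the marked products. The only matched triple in this sub-instance is $\{0,j_1,j'_1\}$. It must be a threshold set, so $s_{j_1}>s_{j_2}$. Adding $0,j_2,j'_2,j_1$ instead gives $s_{j_2}>s_{j_1}$. This contradiction proves $D\ge m-1$.

**Part (b).** We use the theorem of Kalyanasundaram and Schnitger (1992): if two parties hold $X,Y\subseteq[m]$, any public-coin protocol that decides whether $X\cap Y=\emptyset$ with error at most $1/3$ communicates $\Omega(m)$ bits.

Alice takes product 0 and $\{j_l:l\in X\}$, and Bob takes $\{j'_l:l\in Y\}$. They simulate the network on the union, with Alice's products listed first. Public coins supply the random features. For each pooling operation, Alice reads in her messages and passes the memory to Bob, who completes it and sends it back. Both then know the states of all customer and constraint nodes. This takes $2PD$ bits in total.

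Alice next sends an $l\in X$ maximizing $s_{j_l}$, or reports that $X$ is empty. Bob declares an intersection exactly when he receives some $l\in Y$. He is always right when the sets are disjoint. When they intersect, the GI policy returns a matched triple with probability at least $2/3$. That triple is a threshold set, so its index is the one Alice sends. Thus $2PD+O(\log m)=\Omega(m)$. ∎

### C.3 Necessity of the Tightening

Let $K,M\ge2$, and let $m$ be arbitrary. Give every $j_l$ the data $z$ and every $j'_l$ the data $z'$ from Step 1 of Lemma 3. Give them the columns $\frac l{2m}(1,-1,0,\dots,0)$ and its negative, respectively. Keep product 0 with data $z_0$ and a zero column, and set $b_i=1/(4m)$.

Matched triples are strictly feasible, and mismatched triples are strictly infeasible. All other assortments lose a fixed fraction of the revenue. These facts persist on an open set, and the argument for part (a) gives $D\ge m-1$ for every $m$. Hence there is $\varepsilon_1>0$ such that no rank-GCN earns $1-\varepsilon_1$ times the untightened optimum almost everywhere at all sizes. ∎
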